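# Necessary and Sufficient Conditions for Uniform Consistency of Piecewise Monotone Associated Kernel Estimators of Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known general conditions for uniform consistency of continuous associated kernel estimators are only sufficient. For i.i.d. real observations and kernels with a bounded number of monotone pieces, unimodal kernels in particular, this paper gives deterministic necessary and sufficient conditions for uniform convergence in probability, almost surely and completely. They apply to every bandwidth sequence and every Borel set on which the density is bounded, and the kernel need only be measurable in the target point. For kernels of any shape that concentrate uniformly on a compact set and have total variation $O(h^{-r_0})$ there, and for bounded continuous densities, the condition $nh_n^{2r_0}/\log n\to\infty$ of Kokonendji and Libengué Dobélé-Kpoka is reduced to $nh_n^{r_0}/\log n\to\infty$. This is optimal over that class. Lognormal and reciprocal inverse Gaussian kernels serve as illustrations.

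**AMS Subject Classification:** 62G07; 62G20; 60F15.

**Keywords:** Asymmetric kernel, Complete convergence, Lognormal distribution, Uniform consistency, Unimodality.

## 1 Introduction

Consider an i.i.d. sequence $X_1,X_2,\ldots$ whose law $P$ has a Lebesgue density $f$ carried by an interval $\mathbb T\subseteq\mathbb R$. When $\mathbb T$ has an endpoint, $f$ is often estimated by

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad x\in\mathbb T,\tag{1.1}$$

where $0<h_n\to0$ and $K_{x,h}$ is the density of a random variable $\mathcal Z_{x,h}$ with values in $\mathbb T$. For a continuous associated kernel, $\mathcal Z_{x,h}$ tends to $x$ in mean square as $h\to0$. On a set $I\subseteq\mathbb T$, the uniform form of this property is

$$\sup_{x\in I}\mathbb E(\mathcal Z_{x,h}-x)^2\to0\quad\text{as }h\to0.\tag{1.2}$$

The usual examples are unimodal, among them the beta, gamma and lognormal kernels and those built by the mode-dispersion method [14]. We study

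$$D_n=\sup_{x\in I}|\widehat f_n(x)-f(x)|.$$

We say that $D_n\to0$ *completely* if $\sum_n\mathbb P(D_n>\delta)<\infty$ for every $\delta>0$. This implies almost sure convergence.

Kokonendji and Libengué Dobélé-Kpoka [13, Theorem 2.4] treat a bounded continuous $f$, a compact $I$ and kernels of total variation $O(h^{-r_0})$. They obtain $D_n\to0$ in probability if $nh_n^{2r_0}\to\infty$, and almost surely if $nh_n^{2r_0}/\log n\to\infty$. Sufficient conditions for particular asymmetric kernels are given in [3], [4] and [16], and for delta sequences in [15]. The recent general theories [10] and [5] address integrated squared error and asymptotic normality, for densities and hazard rates respectively.

More is known for convolution kernels. There, the necessity and sufficiency of $nh_n/\log n\to\infty$ goes back to Deheuvels [8] and Bertrand-Retali [1]. See also [2] for a wider class of estimators governed by a single scale, and [9] for uniformity in the bandwidth. Giné, Koltchinskii and Zinn [11] give necessary and sufficient conditions for weighted uniform rates, with regular densities and regularly varying bandwidths. An associated kernel, however, may change both its scale and its shape with $x$ and $h$. To our knowledge, no characterization has been given in that generality.

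The main result, Theorem 2.5, gives one for all kernels with a bounded number of monotone pieces. It assumes of $f$ only that it is bounded on $I$, and $I$ may be the whole support. Apart from a condition on truncated means, a single explicit functional of the kernels decides all three modes of convergence. It must tend to zero for convergence in probability, be summable over dyadic blocks for almost sure convergence, and be summable for complete convergence.

Section 2 first halves the exponent in [13] for kernels of any shape. It then proves the characterization and derives simpler forms of it. Section 3 computes the criteria for lognormal and reciprocal inverse Gaussian kernels.

## 2 Results and remarks

Kernels are finite-valued and extended by zero to $\mathbb R$. The nonempty set $I$ and the maps $(x,u)\mapsto K_{x,h}(u)$ are Borel. Suprema over $I$ are then universally measurable, and we complete all probabilities. We write $Pg=\int g\,dP$, and $P_n$ denotes the empirical measure. The total variation $V(g)$ is taken over $\mathbb R$, so jumps at the ends of the support count.

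We begin with kernels of arbitrary shape. The idea of using increments of the empirical distribution function, in place of its global deviation, is due to Stute [18].

**Proposition 2.1.** *Let $n\ge3$. With probability at least $1-2n^{-2}$, every probability density $g$ of bounded variation satisfies*

$$|P_ng-Pg|\le3\sqrt{\frac{V(g)\,Pg\,\log n}{n}}+\frac{4V(g)\log n}{n}.$$

*Proof.* Cut $\mathbb R$ into $n$ intervals of probability $1/n$. At most $n^2$ intervals $J$ are unions of these cells. By Bernstein's inequality, each of them satisfies

$$|(P_n-P)(J)|\le\sqrt{8P(J)\log n/n}+4\log n/(3n)$$

outside an event of probability $2n^{-4}$. Any interval lies between two such unions, the inner one possibly empty, whose probabilities differ by at most $2/n$. So, with the stated probability, all intervals satisfy

$$|(P_n-P)(J)|\le3\sqrt{P(J)\log n/n}+8\log n/n.$$

Let $k(t)$ be the number of components of $\{g>t\}$. Since $g$ vanishes at $\pm\infty$, the one-dimensional coarea formula gives $\int_0^\infty k(t)\,dt\le V(g)/2$. Summing over the components and using the Cauchy–Schwarz inequality,

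$$|(P_n-P)(g>t)|\le3\sqrt{k(t)P(g>t)\log n/n}+8k(t)\log n/n.$$

Integrate over $t>0$ and apply Cauchy–Schwarz again. ■

**Theorem 2.2.** *Let $f$ be bounded and continuous on $\mathbb T$, and let $I$ be compact. Assume (1.2) and $\sup_{x\in I}V(K_{x,h})=O(h^{-r_0})$ for some $r_0>0$. If $nh_n^{r_0}/\log n\to\infty$, then $D_n\to0$ completely, and*

$$\sup_{x\in I}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|=O\left(\sqrt{\frac{\log n}{nh_n^{r_0}}}\right)\quad a.s.$$

*Proof.* Since $PK_{x,h}\le\|f\|_\infty$, Proposition 2.1 gives the displayed bound outside events of summable probability. For the bias, fix $\delta>0$. By compactness there is $\eta>0$ such that $|f(u)-f(x)|\le\delta$ whenever $x\in I$, $u\in\mathbb T$ and $|u-x|\le\eta$. Hence

$$|PK_{x,h}-f(x)|\le\delta+\|f\|_\infty\eta^{-2}\,\mathbb E(\mathcal Z_{x,h}-x)^2,$$

and the bias tends to zero uniformly on $I$ by (1.2). ■

The uniformity in (1.2) is also implicit in the bias argument of [13]. Since $nh_n^{2r_0}\to\infty$ implies $nh_n^{r_0}/\sqrt n\to\infty$, Theorem 2.2 contains both parts of [13, Theorem 2.4].

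We now turn to exact conditions for a given kernel. For a function $g\ge0$ and $m>0$, put $g_m=\min(g,m)$. For an interval $J$, define the *width* $w_m(g,J)$ as the unique $w>0$ such that

$$\int_Jg_m\,(e^{wg_m}-1)\,dP=1,\tag{2.1}$$

with $w_m(g,J)=\infty$ if $\int_Jg_m\,dP=0$. For a class $\mathcal G$ with envelope $G=\sup_{g\in\mathcal G}g$, set

$$S_m(\mathcal G)=\sup\sum_j e^{-5m\,w_m(g_j,J_j)},\qquad\Phi_m(\mathcal G)=mP(G>m)+S_m(\mathcal G).\tag{2.2}$$

The supremum runs over all finite families of disjoint intervals $J_j$ and all choices of $g_j\in\mathcal G$. The first term of $\Phi_m$ accounts for errors caused by one observation, and the second for errors caused by a cluster of observations.

Below, $\mathcal G$ is always a finite union of the classes

$$\mathcal K_n=\{K_{x,h_n}:x\in I\}.$$

A function *has at most $M$ monotone pieces* if $\mathbb R$ can be partitioned into at most $M$ intervals on each of which it is monotone. The next two propositions bound deviation probabilities from above and from below in terms of (2.2).

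**Proposition 2.3.** *For $B\ge1$ and $0<\delta<1$ there is $C=C(B,\delta)\ge4$ with the following property. If every $g\in\mathcal G$ has at most $M$ monotone pieces and satisfies $Pg_m\le B$, then for all $n\ge Cm$,*

$$\mathbb P\Big(\sup_{g\in\mathcal G}|(P_n-P)g_m|>2M\delta\Big)\le C\,S_m(\mathcal G).$$

*Proof.* Put

$$\lambda=\max\{2,B,\log(16/\delta)\},\qquad\eta=\frac{\delta}{10\lambda+B},\qquad C=5+160\eta^{-3}.$$

Write $S=S_m(\mathcal G)$. As $C\ge e^5$, we may assume $S\le e^{-5}$.

The quantile function of $P$ is strictly increasing. Composing with it preserves monotone pieces, and disjoint subintervals of $(0,1)$ are preimages of disjoint intervals of $\mathbb R$. We may therefore take $P$ uniform on $(0,1)$.

*Step 1: a centre and a radius for each piece.* On $(0,1)$, each $g_m$ is a sum of at most $M$ pieces $\gamma$, each monotone on a subinterval and zero on the rest of $\mathbb R$. It suffices to show that $|(P_n-P)\gamma|\le2\delta$ for all pieces, outside an event of probability $CS$.

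The *centre* $a$ of $\gamma$ is the left endpoint of its subinterval if $\gamma$ is nonincreasing there, and the right endpoint otherwise. By monotonicity, $|u-a|\gamma(u)\le B$.

If $\int\gamma=0$, then $\gamma$ vanishes off $\{a\}$. The observations are almost surely distinct, so $P_n\gamma\le m/n\le\delta$ for all such pieces. For any other piece, define its *radius* $r$ by

$$\int_{a-r}^{a+r}\gamma\,(e^{r\gamma}-1)\,du=1.\tag{2.3}$$

This is possible because the left side increases continuously from $0$ to $\infty$ with $r$. Since $\gamma\le g_m$, we have $w_m(g,[a-r,a+r])\le r$. Thus $e^{-5mr}\le S$, and so $r\ge1/m$.

In Steps 2 and 3, fix $z\in[0,1]$ and $\rho\ge1/m$, and consider only the pieces with

$$\rho\le r<2\rho,\qquad|a-z|\le4\rho.\tag{2.4}$$

We split each of them at the level $\lambda/\rho$.

*Step 2: the upper part.* Suppose $y=\rho\gamma(u)>\lambda$. Then $|u-a|\le B\rho/y<r$, so (2.3) and monotonicity give

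$$1\ge\frac{|u-a|}{\rho}\,y(e^y-1)\ge\frac{|u-a|}{\rho}\,e^y.$$

Also $y\le m\rho$. With $\tau=\rho e^{-m\rho}$, it follows that $y\le\log\{\rho/\max(|u-a|,\tau)\}$.

Take a $\tau$-net of $[z-4\rho,z+4\rho]$ with at most $5e^{m\rho}$ points, and a net point $a'$ with $|a-a'|\le\tau$. Then $|u-a'|\le2\max(|u-a|,\tau)$. Hence, for all $u$,

$$(\rho\gamma(u)-\lambda)_+\le\ell_{a'}(u):=\log^+\frac{2\rho e^{-\lambda}}{|u-a'|}.$$

Direct integration gives

$$\int_{\mathbb R}\ell_{a'}=\int_{\mathbb R}(e^{\ell_{a'}/2}-1)=4\rho e^{-\lambda}\le\delta\rho/4.$$

By the exponential Markov inequality, $\mathbb P(P_n\ell_{a'}>\delta\rho)\le e^{-n\delta\rho/4}$. So, outside an event of probability $5e^{m\rho-n\delta\rho/4}$, both $P_n(\gamma-\lambda/\rho)_+$ and $P(\gamma-\lambda/\rho)_+$ lie in $[0,\delta]$ for all pieces satisfying (2.4).

*Step 3: the lower part.* For $j\ge1$ let $s_j=j\eta\rho/4$. By Bernstein's inequality, each of the two intervals $J$ of length $s_j$ with endpoint $z$ satisfies

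$$\mathbb P\big(|(P_n-P)(J)|>\eta(\rho+s_j)/2\big)\le2e^{-n\eta^2(\rho+s_j)/10}.$$

As $n\rho\ge1$, these probabilities sum to at most $160\eta^{-3}e^{-n\eta^2\rho/10}$. Outside the union of these events, comparison with the two nearest lengths gives $|(P_n-P)(J)|\le\eta(\rho+|J|)$ for every interval $J$ with endpoint $z$.

An interval $J$ with endpoint $a$ is a union or a difference of two intervals with endpoint $z$, of lengths at most $4\rho$ and $4\rho+|J|$. It therefore satisfies $|(P_n-P)(J)|\le\eta(10\rho+|J|)$. Every nonempty set $\{\gamma>t\}$ is such an interval. Integrating over $0<t<\lambda/\rho$ gives

$$|(P_n-P)\min(\gamma,\lambda/\rho)|\le\eta(10\lambda+B)=\delta.$$

Now $\eta^2/10\le\delta/4$ and $n\eta^2/10\ge12m$. Steps 2 and 3 thus show that $|(P_n-P)\gamma|\le2\delta$ for all pieces satisfying (2.4), outside an event of probability $Ce^{-11m\rho}$.

*Step 4: summing over locations and scales.* Let $\rho=2^l/m$, where $l\ge0$ is an integer. Among all pieces with $\rho\le r<2\rho$, choose a maximal family whose intervals $[a-r,a+r]$ are disjoint. By (2.2), it has at most $Se^{10m\rho}$ members. By maximality, every piece with $\rho\le r<2\rho$ satisfies (2.4) with $z$ the centre of some member. The total exceptional probability is therefore at most

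$$\sum_{l\ge0}Se^{10\cdot2^l}\,Ce^{-11\cdot2^l}\le CS.\qquad■$$

For the lower bound we use the Chung–Erdős inequality [7], which states that $\mathbb P(\bigcup_j C_j)\ge\{\sum_j\mathbb P(C_j)\}^2/\sum_{i,j}\mathbb P(C_i\cap C_j)$ for finitely many events. Suppose that $A_j$ are independent events, $C_j\subseteq A_j$ and $\mathbb P(C_j)\ge\mathbb P(A_j)/2$. If $s=\sum_j\mathbb P(A_j)>0$, the inequality gives

$$\mathbb P\Big(\bigcup_jC_j\Big)\ge\frac{s^2/4}{s+s^2}\ge\frac{\min(1,s)}8.\tag{2.5}$$

**Proposition 2.4.** *Suppose $Pg_m^2\le m/128$ for all $g\in\mathcal G$, and let $\Pi$ be a Poisson random measure with intensity $mP$. Then the event*

$$E=\{\Pi g_m>mPg_m+m/8\text{ for some }g\in\mathcal G\}$$

*has probability at least $\min\{1,\Phi_m(\mathcal G)\}/160$.*

*Proof.* Put $\nu=mP$ and $\phi=g_m/m$. Then $0\le\phi\le1$ and $\nu\phi^2\le1/128$, and $E$ is the event that $(\Pi-\nu)\phi>1/8$ for some $\phi$. By Chebyshev's inequality, for every Borel set $W$,

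$$\mathbb P\{(\Pi-\nu)(\phi\mathbf 1_{W^c})\ge-1/8\}\ge1/2.\tag{2.6}$$

This event is independent of the restriction of $\Pi$ to $W$.

We first use Cramér's change of measure. Take $g$ and $J$ with $L=mw_m(g,J)<\infty$, and put $\psi=\phi\mathbf 1_J$ and $Y=(\Pi-\nu)\psi$. Equation (2.1) reads $\nu\{\psi(e^{L\psi}-1)\}=1$. Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=e^{LY}/\mathbb Ee^{LY}$. By Jensen's inequality, this density is at most $e^{LY}$.

Under $\mathbb Q$, the measure $\Pi$ is Poisson with intensity $e^{L\psi}\nu$. So $Y$ has mean $1$ and variance $\nu(\psi^2e^{L\psi})\le\nu\psi^2+1\le2$. Cantelli's inequality gives

$$\mathbb Q(1/4<Y<5)\ge1-\frac{32}{41}-\frac19>\frac1{10}.$$

Therefore $\mathbb P(Y>1/4)\ge e^{-5L}/10$.

For disjoint intervals $J_j$, the corresponding events $A_j=\{Y_j>1/4\}$ are independent. Let $C_j$ be the intersection of $A_j$ with the event in (2.6) for $\phi_j$ and $W=J_j$. Then $C_j\subseteq E$, and (2.5) yields $\mathbb P(E)\ge\min\{1,S_m(\mathcal G)\}/80$.

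Next let $s=\min\{1,mP(G>m)\}$. Since $P$ has no atoms, there is a Borel set $W\subseteq\{G>m\}$ with $\nu(W)=s$. With probability $se^{-s}$, $\Pi$ has exactly one point $u$ in $W$. For each such $u$, some $\phi$ satisfies $\phi(u)=1$, and Cauchy–Schwarz gives

$$(\Pi-\nu)(\phi\mathbf 1_W)\ge1-128^{-1/2}>1/4.$$

By (2.6) and Fubini's theorem, $\mathbb P(E)\ge s/(2e)$. The larger of the two lower bounds gives the result. ■

We can now state the main result. Put $\mathcal B_k=\bigcup_{2^k\le n<2^{k+1}}\mathcal K_n$, and consider the condition on truncated means

$$\sup_{x\in I}\big|P\min(K_{x,h_n},\varepsilon n)-f(x)\big|\to0.\tag{T}$$

**Theorem 2.5.** *Let $f$ be bounded on the Borel set $I$. Suppose that, for some $M$, all kernels $K_{x,h_n}$ with $x\in I$ and $n\ge1$ have at most $M$ monotone pieces. Then:*

*(i) $D_n\to0$ in probability if and only if, for every $\varepsilon\in(0,1/4]$, (T) holds and*

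$$\Phi_{\varepsilon n}(\mathcal K_n)\to0;$$

*(ii) $D_n\to0$ almost surely if and only if, for every $\varepsilon\in(0,1/4]$, (T) holds and*

$$\sum_k\Phi_{\varepsilon2^k}(\mathcal B_k)<\infty;$$

*(iii) $D_n\to0$ completely if and only if, for every $\varepsilon\in(0,1/4]$, (T) holds and*

$$\sum_n\Phi_{\varepsilon n}(\mathcal K_n)<\infty.$$

*The three "only if" statements hold without the assumption on monotone pieces.*

*Proof.* For (i) and (iii), let $\mathcal N=\{N\}$. For (ii), let $N=2^k$ and $\mathcal N=\{N,\ldots,2N-1\}$. In both cases put

$$\mathcal G=\bigcup_{n\in\mathcal N}\mathcal K_n,\qquad D^*=\max_{n\in\mathcal N}D_n,\qquad m=\varepsilon N,\qquad B=1+\sup_If.$$

Equation (2.1) gives $e^{-mw}\le mP(J)$, so $\Phi_m(\mathcal G)\le2m$ is finite and only large $N$ matter.

For $n\in\mathcal N$ we have $\varepsilon n/2\le m\le\varepsilon n$. Hence (T), used at $\varepsilon/2$ and at $\varepsilon$, implies that as $N\to\infty$,

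$$Pg_m-f(x)\to0\quad\text{uniformly over }g=K_{x,h_n},\ x\in I,\ n\in\mathcal N.\tag{2.7}$$

In that case $Pg_m\le B$ on $\mathcal G$ for large $N$.

*Sufficiency.* Fix $\delta\in(0,1)$, take $C$ from Proposition 2.3, and let $\varepsilon=1/C$. Write $\Sigma_j=j(P_j-P)$ and $\|\Sigma_j\|=\sup_{g\in\mathcal G}|\Sigma_jg_m|$. Put $t=6NM\delta$ and $p=CS_m(\mathcal G)$. By Proposition 2.3, $\mathbb P(\|\Sigma_j\|>t)\le p$ for $N\le j\le3N$.

We apply Ottaviani's argument. Split according to the first $n\in[N,2N]$ with $\|\Sigma_n\|>2t$. The increment $\Sigma_{3N}-\Sigma_n$ is independent of $X_1,\ldots,X_n$, and has norm at most $t$ with probability at least $1-p$. Hence

$$(1-p)\,\mathbb P\Big(\max_{N\le n\le2N}\|\Sigma_n\|>2t\Big)\le\mathbb P(\|\Sigma_{3N}\|>t)\le p.$$

So the maximum exceeds $2t$ with probability at most $2p$.

Truncation at $m$ changes none of the estimators unless $G(X_i)>m$ for some $i\le2N$. This has probability at most $2CmP(G>m)$. Together with (2.7), we obtain for large $N$

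$$\mathbb P(D^*>13M\delta)\le2C\,\Phi_m(\mathcal G).$$

This proves sufficiency in (i) and (iii), and in (ii) by the Borel–Cantelli lemma.

*Necessity of (T).* In all three cases $D_n\to0$ in probability. Put $y=K_{x,h_n}/n$. For $s=1,2$, uniformly in $x\in I$,

$$\{1-P(1-e^{-sy})\}^n=\mathbb Ee^{-s\widehat f_n(x)}=e^{-sf(x)}+o(1).$$

As $f$ is bounded on $I$, taking logarithms gives $nP(1-e^{-sy})=sf(x)+o(1)$ uniformly. The identity $(1-e^{-y})^2=2(1-e^{-y})-(1-e^{-2y})$ then shows that $nP\{(1-e^{-y})^2\}\to0$ uniformly.

Both $|\min(y,\varepsilon)-(1-e^{-y})|$ and $\min(y,\varepsilon)^2$ are at most a constant, depending on $\varepsilon$, times $(1-e^{-y})^2$. The first bound gives (T), and hence (2.7). The second gives

$$\sup_{g\in\mathcal G}Pg_m^2=o(m).\tag{2.8}$$

*Necessity of the conditions on $\Phi$.* Fix $\varepsilon\in(0,1/4]$. For each $N$, take a Poisson variable $R$ of mean $m$, these variables being independent of each other and of the sample. Then

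$$\Pi=\sum_{i=1}^R\delta_{X_{\lfloor N/2\rfloor+i}}$$

is Poisson with intensity $mP$. Let $A_N=E\cap\{R\le m+m^{2/3}\}$, with $E$ as in Proposition 2.4. By (2.8), that proposition applies for large $N$. With Bernstein's inequality for $R$, it gives

$$\mathbb P(A_N)\ge\frac{\min\{1,\Phi_m(\mathcal G)\}}{160}-e^{-m^{1/3}/4}.\tag{2.9}$$

The last term is summable in $N$. For $m\ge1$ we have $m+m^{2/3}\le N/2$, so $A_N$ depends only on $R$ and on the $X_i$ with $\lfloor N/2\rfloor<i\le N$.

Fix values of $R$ and of the points of $\Pi$ for which $A_N$ occurs. Choose $g=K_{x,h_n}$ realizing $E$, with $n\in\mathcal N$. The other $n-R$ observations among $X_1,\ldots,X_n$ are still i.i.d. with law $P$. By (2.8), the sum of $g_m$ over them has variance at most $2NPg_m^2=o(m^2)$. For large $N$, this sum is therefore at least $(n-R)Pg_m-m/32$ with probability at least $1/2$. When that happens,

$$n\widehat f_n(x)\ge nPg_m+\frac{3m}{32}-Bm^{2/3}\ge nPg_m+\frac m{16}.$$

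Since $m/n\ge\varepsilon/2$, (2.7) then gives $D_n>\varepsilon/64$. All these estimates are uniform in the fixed values, so Fubini's theorem yields, for large $N$,

$$\mathbb P\big(A_N\cap\{D^*>\varepsilon/64\}\big)\ge\mathbb P(A_N)/2.\tag{2.10}$$

Necessity in (i) and (iii) follows from (2.9) and (2.10).

In case (ii), the events $A_{2^k}$ are independent for large $k$. If the series in (ii) diverges, then $\sum_k\mathbb P(A_{2^k})=\infty$ by (2.9). By (2.5) and (2.10), $\mathbb P(\sup_{n\ge n_0}D_n>\varepsilon/64)\ge1/8$ for every $n_0$. Almost sure convergence therefore fails. ■

Any one family of intervals in (2.2) bounds $\Phi_m$ from below. The next proposition bounds it from above without any optimization over intervals.

**Proposition 2.6.** *If $B\ge1$ and $Pg_m\le B$ for all $g\in\mathcal G$, then*

$$S_m(\mathcal G)\le m\exp\Big\{-4m\inf_{g\in\mathcal G}w_m(g,\mathbb R)\Big\},\qquad\Phi_m(\mathcal G)\le5\int\min(G,m)\,e^{-m/(BG)}\,dP.$$

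*Proof.* Let $w=w_m(g,J)<\infty$. By (2.1), $e^{-5mw}\le mP(J)e^{-4mw}$. Since $w\ge w_m(g,\mathbb R)$, summing over disjoint intervals gives the first bound.

The set $\{wg_m\le1/(4B)\}$ contributes at most $1/2$ to the integral in (2.1). On its complement, $4w>1/(BG)$. Hence

$$e^{-5mw}\le2\int_{J\cap\{wg_m>1/(4B)\}}g_me^{-4mw}\,dP\le2\int_J\min(G,m)e^{-m/(BG)}\,dP.$$

Sum over disjoint intervals. Finally, $mP(G>m)$ is at most $e$ times the integral in the statement. ■

The criteria simplify when the kernels have comparable size throughout $I$. Call $g$ *unimodal with mode $a$* if it is nondecreasing on $(-\infty,a]$ and nonincreasing on $[a,\infty)$. For a unimodal kernel, define $\omega(x,h)>0$ by

$$\mathbb E\exp\{\omega(x,h)K_{x,h}(\mathcal Z_{x,h})\}=2.$$

Bounding the kernel by its maximum, and using Jensen's inequality, we get

$$\frac{\log2}{\max K_{x,h}}\le\omega(x,h)\le\frac{\log2}{\|K_{x,h}\|_2^2}.\tag{2.11}$$

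**Corollary 2.7.** *Let $f$ be bounded and continuous on $\mathbb T$, let $I$ be compact, and assume (1.2). Suppose that for all small $h$:*

*(a) the kernels are unimodal, with $\max K_{x,h}\asymp H_h$ and $\omega(x,h)\asymp\omega_h$ uniformly in $x\in I$ and $h$;*

*(b) each point of a fixed nonempty open interval $I_0$, with $\inf_{I_0}f>0$, is a mode of some $K_{x,h}$ with $x\in I$.*

*Then $D_n\to0$ in probability, almost surely or completely if and only if*

$$H_{h_n}/n\to0\qquad\text{and}\qquad n\omega_{h_n}/\log n\to\infty.\tag{2.12}$$

*Proof.* Let $m=\varepsilon n$, $B=\max(1,\|f\|_\infty)$, $g=K_{x,h_n}$ and $\omega=\omega(x,h_n)$. By definition, $\int g(e^{\omega g}-1)\,du=1$.

Assume (2.12). Eventually $G\le m$, so (T) reduces to the bias estimate in the proof of Theorem 2.2. By convexity, $\int g(e^{\omega g/B}-1)\,dP\le1$, and so $w_m(g,\mathbb R)\ge\omega/B$. The first bound of Proposition 2.6 then shows that $\Phi_{\varepsilon n}(\mathcal K_n)$ is summable, and Theorem 2.5(iii) applies.

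Conversely, let $D_n\to0$ in probability. Below, $c$ and $C$ denote positive constants not depending on $\varepsilon$. We have $G\ge cH_{h_n}$ on $I_0$, and $mP(G>m)\to0$ for every $\varepsilon$. Hence $H_{h_n}/n\to0$, and eventually $g_m=g$. Moreover, (1.2) forces $\|K_{x,h}\|_2\to\infty$, so $\omega_{h_n}\to0$ by (2.11).

Let $g$ have a mode $a$ in the middle third of $I_0$. For large $n$, the interval $J=[a-3\omega,a+3\omega]$ lies in $I_0$. Since $g(u)\le1/|u-a|$,

$$\int_{J^c}g(e^{\omega g}-1)\,du\le e^{1/3}-1<1/2.$$

With $b=\min(1,\inf_{I_0}f)$, convexity gives $w_m(g,J)\le2\omega/b$. There are at least $c/\omega_{h_n}$ disjoint intervals of this kind, so

$$S_m(\mathcal K_n)\ge c\,\omega_{h_n}^{-1}e^{-C\varepsilon n\omega_{h_n}}.$$

The left side tends to zero, so eventually $C\varepsilon n\omega_{h_n}\ge\log(1/\omega_{h_n})$. It follows that $n\omega_{h_n}\ge\min\{\sqrt n,\log n/(2C\varepsilon)\}$. As $\varepsilon$ is arbitrarily small, (2.12) holds. ■

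Four observations clarify the scope of these results.

**[A]** Theorem 2.2 is optimal over its class, for every $r_0>0$. Take a Gaussian $f$, $I=[0,1]$ and the uniform kernel on $[x-h^{r_0},x+h^{r_0}]$, whose variation is $h^{-r_0}$. By Corollary 2.7, and in agreement with [1], even convergence in probability fails unless $nh_n^{r_0}/\log n\to\infty$.

**[B]** The orders of the height and the variation do not determine consistency. Keep the same $f$ and $I$, and let $U_{x,s}$ be the uniform density on the closed interval of length $s$ centred at $x$. Put $h_n=1/n$, $p_n=1/(n\sqrt{\log n})$ and

$$K_{x,h_n}=(1-p_n)U_{x,n^{-1/2}}+p_nU_{x,n^{-2}}.$$

For $\omega=(\log n)^{5/4}/n$,

$$\mathbb E\exp\{\omega K_{x,h_n}(\mathcal Z_{x,h_n})\}\le e^{\omega\sqrt n}\big(1+2n^{-1}e^{(\log n)^{3/4}}\big)\to1.$$

So (2.12) holds and $D_n\to0$ completely. The kernel $U_{x,\sqrt{\log n}/n}$ has asymptotically the same height and variation, but it violates (2.12).

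**[C]** The assumption on monotone pieces cannot simply be deleted from the sufficiency part of Theorem 2.5. Let $f$ be uniform on $I=[0,1]$, and cut $I$ into $2n$ equal cells. As $x$ varies, let $K_{x,h_n}$ run through all functions $2\cdot\mathbf 1_W$, where $W$ is a union of $n$ cells. Then (T) holds, and $\Phi_{\varepsilon n}(\mathcal K_n)$ is summable by Proposition 2.6. Yet some $W$ contains the whole sample, so $D_n\ge1$.

**[D]** The proof of Theorem 2.5 uses neither (1.2) nor $h_n\to0$, and $x$ serves only as a label. If the kernel is jointly Borel in $(x,h,u)$, one may enlarge $\mathcal K_n$ by letting $h$ range over a Borel set depending on $n$, and take the supremum in (T) over that set too. The same proof then characterizes consistency uniformly in the bandwidth.

## 3 Applications to lognormal and related kernel estimators

Let $\mathbb T=(0,\infty)$, and consider the lognormal kernels

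$$K_{x,h}(u)=\frac1{\sqrt{2\pi}\,\sigma u}\exp\left[-\frac{\{\log(u/x)-\mu\}^2}{2\sigma^2}\right],\qquad u>0,\tag{3.1}$$

where $\mu=\mu(h)\to0$ and $\sigma=\sigma(h)\to0$. The first kernel of [13] has $(\mu,\sigma)=(h^2,h)$. Its modified version has $(\mu,\sigma)=(-h^2/2,h)$ outside the boundary region. The kernel of Jin and Kawczak [12] has $\sigma=2\sqrt{\log(1+h)}$.

First let $f$ be bounded and continuous, and let $I\subset(0,\infty)$ be a nondegenerate compact interval on which $f$ is not identically zero. The kernel (3.1) satisfies (1.2) and is unimodal with mode $xe^{\mu-\sigma^2}$. Both $\max K_{x,h}$ and $\|K_{x,h}\|_2^2$ are of order $1/\sigma$ on $I$. By (2.11) and Corollary 2.7, each of the three modes of convergence is equivalent to

$$n\sigma(h_n)/\log n\to\infty.$$

This agrees with the classical condition for the Gaussian kernel applied to the $\log X_i$. By comparison, [13] uses $r_0=2$, and so requires $nh_n^4/\log n\to\infty$ for almost sure convergence.

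On the whole half-line the three modes separate. Along with (3.1), we treat the reciprocal inverse Gaussian kernel [17], parametrized by its mode in the manner of [14]:

$$K_{x,h}(u)=\frac1{\sqrt{2\pi hu}}\exp\left\{-\frac{(u-\xi)^2}{2hu}\right\},\qquad\xi=\sqrt{x^2+xh},\quad u>0.\tag{3.2}$$

This alternative to Chen's gamma kernel [6] is unimodal with mode $x$. Its mean is $\xi+h$ and its variance is $\xi h+2h^2$.

**Proposition 3.1.** *Let $I=(0,\infty)$. Suppose that $f$ extends continuously to $[0,\infty)$, vanishes at infinity, and satisfies $f(u)\asymp u^\alpha$ as $u\downarrow0$ for some $\alpha\ge0$. Put*

$$q_n=n^{-\alpha}\sigma(h_n)^{-\alpha-1}\ \text{ for (3.1)},\qquad q_n=n^{-2\alpha-1}h_n^{-\alpha-1}\ \text{ for (3.2)}.$$

*Then $D_n\to0$ in probability, almost surely or completely if and only if, respectively,*

$$q_n\to0,\qquad\sum_k\max_{2^k\le n<2^{k+1}}q_n<\infty,\qquad\sum_nq_n<\infty.$$

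*Proof.* Let $(s_n,b)=(\sigma(h_n),1)$ for (3.1), and $(s_n,b)=(\sqrt{h_n},1/2)$ for (3.2). Then $q_n=n(ns_n)^{-(\alpha+1)/b}$.

Use $\mathcal N$, $\mathcal G$ and $m=\varepsilon N$ as in the proof of Theorem 2.5; constants may depend on $\varepsilon$. Put $s=\min_{n\in\mathcal N}s_n$ and $q=N(Ns)^{-(\alpha+1)/b}$, so that $q\asymp\max_{n\in\mathcal N}q_n$. Maximizing the kernels over $x$ gives

$$G(u)=(\sqrt{2\pi}\,s\,u^b)^{-1}.$$

We have $f(u)\ge cu^\alpha$ near zero and $f(u)\le Cu^\alpha$ everywhere. By Proposition 2.6,

$$c\min(N,q)\le mP(G>m)\le\Phi_m(\mathcal G)\le Cm\int_0^\infty e^{-cmsu^b}u^\alpha\,du\le C'q.$$

By Theorem 2.5, it remains only to show that $q_n\to0$ implies (T).

For both kernels, $\sup_{x>0}\mathbb E(\mathcal Z_{x,h}-x)^2/(1+x)^2\to0$. Given $\delta>0$, the assumptions on $f$ provide $\eta>0$ such that $|f(u)-f(x)|\le\delta$ whenever $u,x>0$ and $|u-x|\le\eta(1+x)$. By Chebyshev's inequality, the bias tends to zero uniformly on $(0,\infty)$.

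Truncation at $\varepsilon n$ lowers the mean by at most $\int_0^{u_n}K_{x,h_n}f$, where $u_n=(\sqrt{2\pi}\,\varepsilon ns_n)^{-1/b}$. Since $q_n\to0$, we have $u_n\to0$. If $\alpha>0$, the integral is at most $Cu_n^\alpha\to0$. If $\alpha=0$, then $q_n\to0$ is possible only for (3.2), and the integral is at most

$$C\int_0^{u_n}(h_nu)^{-1/2}\,du\le C'q_n\to0.$$

Thus (T) holds. ■

In these examples the term $mP(G>m)$ is decisive, as the maximal term is in the weighted results of [11]. For instance, take the first lognormal kernel and $\alpha=1$, so that $q_n=1/(nh_n^2)$. With $h_n=\sqrt{\log n/n}$, the estimator converges uniformly on $(0,\infty)$ in probability but not almost surely. With $h_n=n^{-1/5}$, it converges almost surely but not completely. If instead $\alpha=0$, no bandwidth sequence tending to zero makes an estimator based on (3.1) uniformly consistent on $(0,\infty)$.
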